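# A short proof, by monotonicity, of the semilocal convergence of Newton's method under generalized conditions of Kantorovich

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezquerro, González and Hernández-Verón proved a semilocal convergence theorem for Newton's method in Banach spaces. It assumes that a scalar function with a zero majorizes the data at the starting point and the $k$-th derivative of the operator around that point, and that the corresponding ball lies in the domain. We give a short, self-contained proof of the full theorem and of the accompanying uniqueness result. When $X\times\mathbb R$ is ordered by the cone $\|x\|\le t$, the hypotheses become sign conditions on a single map. Newton's sequence and its majorizing sequence then form one increasing sequence, which converges as it does for a convex function of one variable.

*Keywords:* Newton's method; semilocal convergence; the Newton–Kantorovich theorem; majorizing sequence; monotone convergence.

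## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $\Omega\subseteq X$ a non-empty open convex set and $F:\Omega\to Y$ a differentiable operator. The standard way of approximating a solution of $F(x)=0$ is Newton's method,

$$x_0\in\Omega,\qquad x_{n+1}=x_n-[F'(x_n)]^{-1}F(x_n),\quad n\ge0. \tag{1}$$

Kantorovich [8] proved its convergence by comparison with the scalar iteration

$$t_{n+1}=t_n-\frac{f(t_n)}{f'(t_n)},\quad n\ge 0, \tag{2}$$

where $f''$ majorizes $F''$. Ezquerro, González and Hernández-Verón [5] moved this requirement to a derivative of any order $k\ge3$. For $F$ of class $\mathcal C^{k}$ and $f\in\mathcal C^{k}([t_0,t'])$, their conditions are:

**(K₁)** $\Gamma_0=[F'(x_0)]^{-1}$ exists as a bounded operator, and

$$\|\Gamma_0\|\le-\frac1{f'(t_0)},\qquad \|\Gamma_0F(x_0)\|\le-\frac{f(t_0)}{f'(t_0)},\qquad \|F^{(j)}(x_0)\|\le f^{(j)}(t_0)\quad(2\le j<k);$$

**(K₂)** $\|F^{(k)}(x)\|\le f^{(k)}(t)$ whenever $x\in\Omega$, $t\in[t_0,t']$ and $\|x-x_0\|\le t-t_0$.

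Their main result [5, Theorem 9] also assumes that $f(\alpha)\le 0=f'(\alpha)$ for some $\alpha\in(t_0,t')$, and that $\Omega$ contains the closed ball of radius $t^*-t_0$ about $x_0$, where $t^*$ is the smallest zero of $f$. It asserts that (1) stays in this ball and converges to a solution $x^*$, with $\|x^*-x_n\|\le t^*-t_n$.

The proof in [5] carries four families of estimates through an induction by means of three Taylor expansions. The shortest alternative known to us reduces the theorem to Kantorovich's case $k=2$, using the expansion behind [5, Lemma 10], and then proves that case. Concise proofs of various forms of Kantorovich's theorem have been given by Ortega [10], Ferreira and Svaiter [6,7], and Lecerf and Saadé [9]. The usual scheme proves that (2) converges, bounds the inverse of $F'(x_n)$ and the linearization error of $F$, and matches these bounds with their scalar counterparts.

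Our aim is to replace this comparison of two iterations by the monotonicity of one. We show that $(x_n,t_n)$ is Newton's sequence for a map on $X\times\mathbb R$ whose derivatives of orders $1,\dots,k$ preserve a cone. The tools needed are the fundamental theorem of calculus and the geometric series, and no convergence theorem is quoted.

The ingredients are classical. The order is of the type introduced by Bishop and Phelps [3], and DeMarr [4] and Baranga [2] used it to derive the contraction principle. The two components of our map are those with which Kantorovich studies the modified Newton method [8, Chapter XVIII]. The monotonicity argument for convex operators on ordered spaces goes back to Baluev [1] and Vandergraft [12]; see also [11]. Our contribution is to observe that (K₁)–(K₂) put the pair $(F,f)$ within reach of that argument. We have not found this observation in the literature.

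Section 2 introduces the order. Section 3 proves convergence and uniqueness and compares the proof with earlier ones. Section 4 recovers the particular case treated in [5], and Section 5 gives an illustration.

We write $B(x,r)$ and $\overline{B(x,r)}$ for open and closed balls. Multilinear maps carry their usual operator norm.

## 2. Preliminary information

Give $Z=X\times\mathbb R$ the norm $\max\{\|x\|,|t|\}$ and consider the closed convex cone

$$\mathcal K=\{(x,t)\in Z:\ \|x\|\le t\}.$$

**Definition 1.** We write $z\preceq w$ if $w-z\in\mathcal K$. A bounded $j$-linear map $Z^j\to Z$ is *positive* if it sends $\mathcal K^j$ into $\mathcal K$.

Thus $\{t_n\}$ is a majorizing sequence of $\{x_n\}$, meaning that $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$, exactly when $\{(x_n,t_n)\}$ is increasing for $\preceq$. Since $\mathcal K$ is a closed convex cone, membership of $\mathcal K$ and positivity are preserved by sums, limits and integrals over $[0,1]$.

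**Lemma 2.** *If $z_n=(x_n,t_n)$ is increasing and $\{t_n\}$ is bounded, then $\{z_n\}$ has a limit $z^*$, and $z_n\preceq z^*$ for all $n$.*

**Proof.** For $m\ge n$ we have $z_m-z_n\in\mathcal K$, so $\|z_m-z_n\|=t_m-t_n$. As $\{t_n\}$ is monotone and bounded, $\{z_n\}$ is a Cauchy sequence. Letting $m\to\infty$ gives $z^*-z_n\in\mathcal K$. ∎

## 3. Main results

Throughout this section, $k\ge2$, $F$ and $f$ are of class $\mathcal C^k$, and (K₁)–(K₂) hold. Note that (K₁) forces $f'(t_0)<0\le f(t_0)$. Put

$$G(x)=x-\Gamma_0F(x),\qquad g(t)=t-\frac{f(t)}{f'(t_0)},\qquad P(x,t)=(G(x),g(t)).$$

We study $P$ on the convex set

$$D=\{z\in\Omega\times[t_0,t']:\ z\succeq z_0\},\qquad z_0=(x_0,t_0).$$

The equation $z=P(z)$ means that $F(x)=0$ and $f(t)=0$. Newton's method for this equation is

$$z_{n+1}=z_n+[I-P'(z_n)]^{-1}(P(z_n)-z_n). \tag{3}$$

The invertible factors $\Gamma_0$ and $1/f'(t_0)$ cancel, so the two components of (3) are exactly (1) and (2). We shall also use (3) in the form

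$$z_{n+1}=P(z_n)+P'(z_n)(z_{n+1}-z_n). \tag{4}$$

For $1\le j\le k$, the map $P^{(j)}(x,t)$ sends $(v_1,s_1),\dots,(v_j,s_j)$ to $\big(G^{(j)}(x)(v_1,\dots,v_j),\ g^{(j)}(t)s_1\cdots s_j\big)$. By the definition of the operator norm,

$$P^{(j)}(x,t)\text{ is positive}\iff\|G^{(j)}(x)\|\le g^{(j)}(t). \tag{5}$$

Now $P'(z_0)=0$, while $G^{(j)}=-\Gamma_0F^{(j)}$ and $g^{(j)}=-f^{(j)}/f'(t_0)$ for $j\ge2$. Hence (K₁)–(K₂) give

$$P(z_0)\succeq z_0,\qquad P^{(j)}(z_0)\text{ is positive for }1\le j<k,\qquad P^{(k)}\text{ is positive on }D. \tag{6}$$

### 3.1. Semilocal convergence

We first check that these signs have the same consequences as for a real function.

**Lemma 3.** *The function $f$ is convex. Moreover:*

(a) *if $z,w\in D$ and $z\preceq w$, then $P(w)\succeq P(z)+P'(z)(w-z)$;*

(b) *if $z=(x,t)\in D$ and $f'(t)<0$, then $I-P'(z)$ has a positive inverse.*

**Proof.** Let $1\le j<k$ and suppose that $P^{(j+1)}$ is positive on $D$. For $z\preceq w$ in $D$ and $h=w-z$, the map

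$$P^{(j)}(w)-P^{(j)}(z)=\int_0^1P^{(j+1)}(z+\tau h)\,h\,d\tau \tag{7}$$

is then positive. Taking $z=z_0$ and using (6), we see that $P^{(j)}$ is positive on $D$. By downward induction from $k$, both $P''$ and $P'$ are positive on $D$. In particular, (5) at the points $(x_0,t)$ gives $g''\ge0$, so $f$ is convex.

(a) By (7) with $j=1$, each $P'(z+\tau h)-P'(z)$ with $0\le\tau\le1$ is positive. Therefore

$$P(w)-P(z)-P'(z)h=\int_0^1\big(P'(z+\tau h)-P'(z)\big)h\,d\tau\succeq0.$$

(b) By (5), $\|P'(z)\|=g'(t)=1-f'(t)/f'(t_0)<1$. So $I-P'(z)$ has the inverse $\sum_{m\ge0}P'(z)^m$, and every term of this series is positive. ∎

We can now prove the main theorem.

**Theorem 4.** *Let $k\ge2$, and let $F:\Omega\to Y$ and $f:[t_0,t']\to\mathbb R$ be of class $\mathcal C^k$ and satisfy* (K₁)–(K₂). *Suppose that $f$ has a zero, let $t^*$ be the smallest one, and suppose that $\overline{B(x_0,t^*-t_0)}\subseteq\Omega$. Then (1) and (2) are well defined, $\{t_n\}$ is a majorizing sequence of $\{x_n\}$ with limit $t^*$, and $\{x_n\}$ converges to a solution $x^*$ of $F(x)=0$. For all $n\ge0$,*

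$$x_n,\,x^*\in\overline{B(x_0,t^*-t_0)}\qquad\text{and}\qquad\|x^*-x_n\|\le t^*-t_n.$$

**Proof.** By the assumption on the ball, $D$ contains every $(x,t)\succeq z_0$ with $t\le t^*$. We show by induction that

$$z_0\preceq z_n\preceq P(z_n),\qquad t_n\le t^*,\qquad f'(t_n)<0. \tag{8}$$

This holds for $n=0$. If it holds for $n$, then Lemma 3(b) and (3) show that $z_{n+1}$ is defined and $z_{n+1}\succeq z_n$.

The tangent $\ell$ to the convex function $f$ at $t_n$ has negative slope, vanishes at $t_{n+1}$ and satisfies $\ell(t^*)\le f(t^*)=0$. Hence $t_{n+1}\le t^*$. If we had $f'(t_{n+1})\ge0$, then $f$ would be non-decreasing beyond $t_{n+1}$ and not affine on $[t_n,t_{n+1}]$, giving $f(t^*)\ge f(t_{n+1})>\ell(t_{n+1})=0$. So $f'(t_{n+1})<0$. Finally, $z_{n+1}\in D$, and Lemma 3(a) and (4) give

$$P(z_{n+1})\succeq P(z_n)+P'(z_n)(z_{n+1}-z_n)=z_{n+1}.$$

This completes the induction.

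By Lemma 2, $\{z_n\}$ increases to a limit $z^*=(x^*,\bar t)$ with $\bar t\le t^*$, so $z^*\in D$. Letting $n\to\infty$ in (4) gives $z^*=P(z^*)$. Thus $F(x^*)=0$ and $f(\bar t)=0$, whence $\bar t=t^*$. The remaining assertions are read off from $z_0\preceq z_n\preceq(x^*,t^*)$. ∎

**Remark 5.** Theorem 4 contains [5, Theorem 9], because $f(t_0)\ge0\ge f(\alpha)$ provides a zero of $f$. The critical point $\alpha$ is not otherwise needed, and Kantorovich's case $k=2$ is proved at the same time.

**Remark 6.** In coordinates, $z_0\preceq z\preceq P(z)$ describes the invariant sets that Ferreira and Svaiter use for quadratic $f$ in [7, (13)]. Likewise, Lemma 3(a) is the familiar comparison of the linearization errors of $F$ and $f$. The table shows the work saved by expressing these facts through the order.

| Task | In [5] | In [7] (quadratic $f$ only) | Here |
|---|---|---|---|
| Convergence of $\{t_n\}$ | Theorems 5, 6 | Propositions 2, 3, Corollary 4 | same induction and limit as for $\{x_n\}$ |
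| Bound for $[F'(x_n)]^{-1}$ | Lemma 7(i) | Proposition 5 | replaced by a sign, Lemma 3(b) |
| Higher derivatives | Lemma 7(ii), at every step | not covered | identity (7), before iterating |
| Bounds for the residual and the step | Lemma 7(iii), (iv) | Proposition 6, Lemma 7 | Lemma 3 inserted in (3) and (4) |

### 3.2. Uniqueness of solution

Lemma 3 also gives the uniqueness result [5, Theorem 11], with no further estimate.

**Theorem 7.** *Under the hypotheses of Theorem 4, $x^*$ is the only solution of $F(x)=0$ in $\overline{B(x_0,t^*-t_0)}$. If $t^*<t^{**}$ are consecutive zeros of $f$ in $[t_0,t']$, it is also the only solution in $B(x_0,t^{**}-t_0)\cap\Omega$.*

**Proof.** Let $y$ be a solution in the closed ball. Then $w=(y,t^*)$ lies in $D$ and $P(w)=w$. If $z_n\preceq w$, then (3) and Lemma 3(a) give

$$[I-P'(z_n)](w-z_{n+1})=P(w)-P(z_n)-P'(z_n)(w-z_n)\succeq0,$$

so $z_{n+1}\preceq w$ by Lemma 3(b). By induction and passage to the limit, $(x^*,t^*)\preceq(y,t^*)$, that is, $y=x^*$.

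Now let $y\in\Omega$ be a solution with $s=t_0+\|y-x_0\|<t^{**}$. Then $(y,s)\in D$. Since $P'(z_0)=0$, Lemma 3(a) gives

$$(y,g(s))=P(y,s)\succeq P(z_0)\succeq z_0.$$

Hence $g(s)\ge s$, that is, $f(s)\ge0$. By convexity $f<0$ on $(t^*,t^{**})$, so $s\le t^*$ and the first case applies. ∎

### 3.3. Quadratic convergence

By Theorem 4, a priori error bounds reduce to a scalar question. Suppose that $f'(t^*)<0$, as convexity guarantees when $t^{**}$ exists, and let $M=\max_{[t_0,t^*]}f''$. For some $\xi\in[t_n,t^*]$,

$$0=f(t^*)=f'(t_n)(t^*-t_{n+1})+\tfrac12f''(\xi)(t^*-t_n)^2.$$

As $f'(t_n)\le f'(t^*)<0$, we obtain the usual quadratic bound

$$\|x^*-x_{n+1}\|\le t^*-t_{n+1}\le\frac{M}{2|f'(t^*)|}\,(t^*-t_n)^2 .$$

The two-sided estimates of [5, Theorem 12] concern only the sequence (2), which is the same here, and we do not revisit them.

## 4. A particular case

The majorant constructed in [5, Section 4] gives the following statement, which recovers [5, Theorem 15]. By translation, we may take $t_0=0$.

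**Corollary 8.** *Let $F$ be of class $\mathcal C^k$, $k\ge2$, and let $\beta,t'>0$. Suppose that $\Gamma_0$ exists, $\|\Gamma_0\|\le\beta$, $\|\Gamma_0F(x_0)\|\le\eta$ and $\|F^{(j)}(x_0)\|\le M_j$ for $2\le j<k$. Suppose also that $\|F^{(k)}(x)\|\le\omega(\|x\|)$ on $\Omega\cap\overline{B(x_0,t')}$, with $\omega$ continuous and non-decreasing on $[0,\infty)$. If*

$$f(t)=\frac{\eta-t}{\beta}+\sum_{j=2}^{k-1}\frac{M_j}{j!}\,t^j+\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,\omega(\|x_0\|+s)\,ds$$

*has a smallest zero $t^*$ in $[0,t']$ and $\overline{B(x_0,t^*)}\subseteq\Omega$, then the conclusions of Theorems 4 and 7 hold.*

**Proof.** We have $f(0)=\eta/\beta$, $f'(0)=-1/\beta$ and $f^{(j)}(0)=M_j$ for $2\le j<k$, which gives (K₁). If $\|x-x_0\|\le t$, then $\omega(\|x\|)\le\omega(\|x_0\|+t)=f^{(k)}(t)$, which gives (K₂). ∎

## 5. Application

As an illustration, take the conservative problem whose discretization is studied in [5, Section 5]:

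$$x''+3+x+2x^2+x^3=0,\qquad x(0)=x(1)=0.$$

On $\Omega=X=Y=\mathcal C([0,1])$ it reads $F(x)=x-T(3+x+2x^2+x^3)=0$. Here $T$ is the Green operator of $-x''$ with these boundary conditions, and $\|T\|=1/8$.

For $x_0=0$ we have $F'(x_0)=I-T$. We may therefore take $k=3$, $\beta=8/7$, $\eta=3/7$, $M_2=1/2$, $\omega\equiv3/4$ and $t'=2$ in Corollary 8. Then

$$f(t)=\tfrac18\,(t^3+2t^2-7t+3),\qquad t^*=0.53\ldots,\qquad t^{**}=1.42\ldots.$$

Newton's method started at $0$ thus converges to a solution with $\|x^*\|\le t^*$, and no other solution has norm less than $t^{**}$.

## References

[1] A. Baluev, On the method of Chaplygin, Dokl. Akad. Nauk SSSR 83 (1952) 781–784 (in Russian).

[2] A. Baranga, The contraction principle as a particular case of Kleene's fixed point theorem, Discrete Math. 98 (1991) 75–79.

[3] E. Bishop, R.R. Phelps, The support functionals of a convex set, in: Convexity, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, pp. 27–35.

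[4] R. DeMarr, Partially ordered spaces and metric spaces, Amer. Math. Monthly 72 (1965) 628–631.

[5] J.A. Ezquerro, D. González, M.A. Hernández-Verón, A semilocal convergence result for Newton's method under generalized conditions of Kantorovich, J. Complexity 30 (2014) 309–324.

[6] O.P. Ferreira, B.F. Svaiter, Kantorovich's majorants principle for Newton's method, Comput. Optim. Appl. 42 (2009) 213–229.

[7] O.P. Ferreira, B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[8] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[9] G. Lecerf, J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, ACM Commun. Comput. Algebra 50 (1) (2016) 1–11.

[10] J.M. Ortega, The Newton–Kantorovich theorem, Amer. Math. Monthly 75 (1968) 658–660.

[11] F.A. Potra, W.C. Rheinboldt, On the monotone convergence of Newton's method, Computing 36 (1986) 81–90.

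[12] J.S. Vandergraft, Newton's method for convex operators in partially ordered spaces, SIAM J. Numer. Anal. 4 (1967) 406–432.
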